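# Short Proofs of Consistency and Asymptotic Normality for a Smooth Density Estimator for Non-negative Random Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chaubey, Sen and Sen (2007) gave two main theorems on their density estimator for independent, identically distributed non-negative data: uniform strong consistency and asymptotic normality. We give short elementary proofs of both, under weaker hypotheses. Consistency on $[0,\infty)$ follows from a binomial tail bound. It holds for uniformly continuous densities, provided the smoothing parameters tend to zero and the rescaled kernels have total variation $o(n/\log n)$, uniformly in the point of estimation. Asymptotic normality follows from one computation covering both the boundary and the interior. It holds for Lipschitz densities, under the original conditions on the smoothing parameters and on the integrals of the square and cube of the kernel. One kernel assumption of each original theorem is dropped altogether.

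KEY WORDS: Asymmetric kernel; asymptotic normality; boundary correction; Hille's lemma; total variation; uniform strong consistency.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent non-negative random variables with common density $f$. The kernel estimator of Rosenblatt (1956) and Parzen (1962) may put mass on the negative axis and may be inconsistent at the origin. Chen (2000) and Scaillet (2004) therefore used kernels supported on the half-line. Chaubey, Sen and Sen (2007), hereafter CSS, started from Hille's smoothing lemma and arrived at the estimator

$$f_n^+(x)=\frac{1}{n(x+\epsilon_n)^2}\sum_{i=1}^n X_i\,q_{v_n}\!\left(\frac{X_i}{x+\epsilon_n}\right),\qquad x\ge 0. \tag{1.1}$$

Here $q_v$ is a density on $(0,\infty)$ with mean $1$ and variance $v^2$, and $v_n,\epsilon_n>0$ are non-random smoothing parameters.

The main results of CSS are uniform strong consistency (their Theorem 3) and asymptotic normality (their Theorem 4). The proofs meet two difficulties.

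P1) *Uniformity on the half-line.* The random error is bounded through the empirical distribution function, whose law of the iterated logarithm is then needed. The bias is treated separately for bounded and for large $x$. The second case uses a boundedness assumption on the kernels which cannot in fact hold (see Remark 1).

P2) *The unbounded weight $X_i$.* The moments of the summands in (1.1) involve the integrals of $t^2q_v^2(t)$ and $t^3q_v^3(t)$. CSS introduce normalized powers of $q_v$ and impose three moment conditions on each. The resulting expansions are stated without derivation, and $x=0$ receives a separate argument.

Related multiplicative estimators were later studied by Comte and Genon-Catalot (2012) and Geenens (2017), with emphasis on mean squared error. A journal version of CSS appeared as Chaubey, Li, Sen and Sen (2012), and Chaubey, Laïb and Sen (2010) considered dependent data. We have not had access to these last two papers. Our comparisons are with the 2007 report, whose proofs are the simplest earlier ones known to us.

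In this paper we remove both difficulties. For P1, we count observations in cells of equal probability, and regard $f$ as a continuous function on the compact interval $[0,\infty]$. For P2, we delete the weight before computing any higher moment. The resulting error is negligible in $L_1$, which is enough for convergence in distribution.

Section 2 gives the one lemma we need and relates the method to earlier ones. Section 3 states the theorems and shows that they contain those of CSS. Section 4 draws consequences for the smoothing parameters. The theorems are proved in the Appendix.

## 2 A General Reduction of the Estimator

We write $v=v_n$, $\epsilon=\epsilon_n$ and $y=x+\epsilon$. Let $T=T_n$ have density $q_v$, so that $ET=1$ and $E(T-1)^2=v^2$.

In both theorems $f$ is uniformly continuous. Being integrable, it then tends to $0$ at infinity. With $f(\infty)=0$ it is therefore continuous on $[0,\infty]$, and $M:=\sup f$ is finite.

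Put

$$W_i=\frac1y\,q_v\!\left(\frac{X_i}{y}\right),\qquad \overline W_n=\frac1n\sum_{i=1}^nW_i,\qquad\text{so that}\qquad f_n^+(x)=\frac1n\sum_{i=1}^n\frac{X_i}{y}\,W_i .$$

**Lemma 1:** *For every $x\ge0$ and every measurable $\phi\ge0$,*

$$E[\phi(X_1/y)\,W_1]=E[\phi(T)f(yT)]. \tag{2.1}$$

*Consequently, if $f\le M$,*

$$E\,|f_n^+(x)-\overline W_n|\le Mv. \tag{2.2}$$

*Proof.* Substituting $s=yt$ in $\int\phi(s/y)\,y^{-1}q_v(s/y)f(s)\,ds$ gives (2.1). With $\phi(t)=|t-1|$, the left side of (2.2) is at most $E[|T-1|f(yT)]\le Mv$. □

Apart from elementary probability, we use two textbook results.

**Binomial tail bound** (Mitzenmacher and Upfal (2005), Corollary 4.6). If $N$ is binomial with mean $\mu$ and $0<\delta<1$, then

$$P(|N-\mu|>\delta\mu)\le 2e^{-\delta^2\mu/3}. \tag{2.3}$$

**Lyapounov's theorem** (Chung (1974), Theorem 7.1.2). For each $n$ let $Z_{1n},\dots,Z_{nn}$ be i.i.d. If $n\operatorname{Var}Z_{1n}\to\sigma^2<\infty$ and $nE|Z_{1n}|^3\to0$, then $\sum_i(Z_{in}-EZ_{in})\to N(0,\sigma^2)$ in distribution. This follows from the usual form because $E|Z-EZ|^3\le8E|Z|^3$. For $\sigma=0$ the limit is the point mass at $0$, and Chebyshev's inequality suffices.

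The ingredients of our proofs have the following precedents.

**Empirical distribution method.** The bound used by CSS for the random error is the device of Nadaraya (1965); see Wied and Weißbach (2012) for a survey. Our cells come instead from the classical proof of the Glivenko–Cantelli theorem. Bounding a sum of oscillations by a total variation is the idea behind Koksma's inequality (Kuipers and Niederreiter (1974)). The condition we obtain is the analogue of $nh_n/\log n\to\infty$, which is well known for ordinary kernel estimators with bandwidth $h_n$ (Bertrand-Retali (1978); see also Einmahl and Mason (2005)).

**Hille's lemma.** Our treatment of the bias is the argument of Feller (1966, §VII.1), carried out on $[0,\infty]$.

**The unweighted estimator.** For $\epsilon=0$, $\overline W_n$ is what CSS call the Chen–Scaillet version of their estimator, and it has the form studied by Comte and Genon-Catalot (2012). The use of Lyapounov's theorem for kernel estimators goes back to Parzen (1962), and CSS use it too. The saving here comes from applying it to $\overline W_n$ and returning to $f_n^+$ through (2.2).

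## 3 Asymptotic Properties of the Estimator

### 3.1 Uniform Strong Consistency of $f_n^+(x)$

Let $k_v(u)=uq_v(u)$, which is a probability density because $ET=1$. Define

$$B_n=\mathrm{TV}(k_{v_n})/\epsilon_n,$$

where TV denotes total variation on $(0,\infty)$.

**Theorem 1:** *Suppose that*

A. *$v_n\to0$ and $\epsilon_n\to0$;*

B′. *$B_n=o(n/\log n)$;*

D′. *$f$ is uniformly continuous on $[0,\infty)$.*

*Then $\sup_{x\ge0}|f_n^+(x)-f(x)|\to0$ almost surely.*

This contains Theorem 3 of CSS, whose hypotheses are A, Lipschitz continuity of $f$, and

B. $\displaystyle\sup_{x\ge0}\int_0^\infty\Big|\frac{d}{dx}g_{x+\epsilon,n}(t)\Big|\,dt=o\Big(\frac{\sqrt n}{\log\log n}\Big)$, where $g_{y,n}(t)=y^{-1}q_v(t/y)$;

C. $\displaystyle\sup_{u,v>0}k_v(u)<\infty$.

Indeed, $\partial_y\,g_{y,n}(t)=-y^{-2}k_v'(t/y)$. The integral in B is thus $y^{-1}\int|k_v'|$, its supremum is $B_n$, and B implies B′. Here, as in the representation (3.3) of CSS, Condition B is understood to mean that $k_v$ is an indefinite integral of its derivative. This is automatic when the derivative exists everywhere and is integrable. Theorem 1 itself needs no derivative.

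**Remark 1:** Condition C has to be removed for the theorem to have content. By Chebyshev's inequality, $q_v$ gives mass at least $3/4$ to $(1-2v,1+2v)$. Also $\inf k_v=0$, since $k_v$ is integrable. Hence

$$\mathrm{TV}(k_v)\ \ge\ \sup_u k_v(u)\ \ge\ \frac12\cdot\frac{3}{16v}=\frac{3}{32v}\qquad(v\le1/4). \tag{3.1}$$

So no family of kernels satisfies both A and C.

### 3.2 Asymptotic Normality of $f_n^+(x)$

**Theorem 2:** *Suppose that*

(F) *$f$ is Lipschitz on $[0,\infty)$;*

(G1) *$v\int_0^\infty q_v^2\to I_2(q)<\infty$ and $\int_0^\infty q_v^3=O(v^{-2})$ as $v\to0$;*

(H) *$nv\to\infty$, $nv\epsilon\to\infty$, $nv^3\to0$ and $nv\epsilon^2\to0$.*

*Then, for every fixed $x\ge0$,*

$$\sqrt{nv(x+\epsilon)}\,\big(f_n^+(x)-f(x)\big)\to N\big(0,\,I_2(q)f(x)\big) \tag{3.2}$$

*in distribution. In particular,*

(a) *$\sqrt{nv}\,(f_n^+(x)-f(x))\to N(0,I_2(q)f(x)/x)$ for $x>0$;*

(b) *$\sqrt{nv\epsilon}\,(f_n^+(0)-f(0))\to N(0,I_2(q)f(0))$.*

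This is Theorem 4 of CSS without their assumption (G2), which consists of the three moment conditions mentioned in P2. The proof also covers points where $f(x)=0$, at which the limit is degenerate.

**Remark 2:** Let $q_v$ be the Gamma density with shape $\alpha=1/v^2$ and scale $v^2$. Then $k_v'(u)=v^{-2}(1-u)q_v(u)$, so $\mathrm{TV}(k_v)=v^{-2}E|T-1|\le1/v$. In view of (3.1), when A holds Condition B′ is equivalent to

$$nv\epsilon/\log n\to\infty. \tag{3.3}$$

For $r=2,3$, Stirling's formula gives

$$\int_0^\infty q_v^r=\frac{\alpha^{r\alpha}\,\Gamma(r\alpha-r+1)}{(r\alpha)^{r\alpha-r+1}\,\Gamma(\alpha)^r}\sim r^{-1/2}(2\pi v^2)^{-(r-1)/2}.$$

Thus (G1) holds with $I_2(q)=1/\sqrt{4\pi}$, as CSS found.

## 4 Consequences for the Smoothing Parameters

**Using both theorems together.** By (3.1), Conditions A and B force $nv^2\epsilon^2\to\infty$, whereas (H) forces $nv^2\epsilon^2\to0$. So even without C, no choice of smoothing parameters satisfies both theorems of CSS. Condition B′ removes this conflict. For the Gamma kernel and Lipschitz $f$, the choice $v=n^{-1/2}$, $\epsilon=n^{-1/3}$ satisfies both Theorem 1 and Theorem 2.

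**The orders recommended by CSS.** When $\int_0^\infty x^{-1}f(x)\,dx<\infty$, CSS arrive at the orders $v\asymp n^{-1/5}$ and $\epsilon=O(v^2)$. These violate B. For the Gamma kernel with $\epsilon\asymp v^2$ they satisfy (3.3), so Theorem 1 applies to every uniformly continuous $f$.

## APPENDIX: PROOFS

**Proof of Theorem 1.**

*Bias.* By Lemma 1, $|Ef_n^+(x)-Ef(yT)|\le Mv$ for all $x$. Suppose that $x_n\to x^*\in[0,\infty]$ along some subsequence. Since $T_n\to1$ in probability, $(x_n+\epsilon_n)T_n\to x^*$ in probability along it. As $f$ is bounded and continuous on $[0,\infty]$, both $Ef_n^+(x_n)$ and $f(x_n)$ then tend to $f(x^*)$. By compactness of $[0,\infty]$,

$$\sup_{x\ge0}|Ef_n^+(x)-f(x)|\to0.$$

*Random error.* For large $n$ let $m=\lceil(nB_n/\log n)^{1/2}\rceil$. By B′, $B_n=o(m)$ and $m=o(n/\log n)$. Divide $(0,\infty)$ into intervals $J_1,\dots,J_m$ with $P(X\in J_j)=1/m$. Let $p_j$ be the fraction of $X_1,\dots,X_n$ in $J_j$, and put $D_n=\max_j|mp_j-1|$. For $0<\delta<1$, (2.3) gives

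$$P(D_n>\delta)\le2m\,e^{-\delta^2n/(3m)}=O(n^{-2}).$$

Hence $D_n\to0$ almost surely, by the Borel–Cantelli lemma.

Now $f_n^+(x)=n^{-1}\sum_iK(X_i)$, where $K(s)=y^{-1}k_v(s/y)$ is a probability density with total variation at most $B_n$. Let $c_j=E[K(X)\mid X\in J_j]$ and $w_j=\sup_{J_j}K-\inf_{J_j}K$. Then

$$|K-c_j|\le w_j\ \text{ on }J_j,\qquad \sum_jw_j\le B_n,\qquad \frac1m\sum_jc_j=Ef_n^+(x)=\int Kf\le M.$$

Replacing each $K(X_i)$ by the $c_j$ of its cell, we obtain

$$|f_n^+(x)-Ef_n^+(x)|\le\sum_jp_jw_j+\sum_j\Big|p_j-\frac1m\Big|c_j\le(1+D_n)\frac{B_n}{m}+MD_n.$$

The right side does not depend on $x$ and tends to $0$ almost surely. □

**Proof of Theorem 2.** Fix $x\ge0$ and put $h=vy$. By (H), $v^2=nv^3/(nv)\to0$ and $\epsilon^2=nv\epsilon^2/(nv)\to0$. Thus $y\to x$, and (H) gives

$$h\to0,\qquad nh\ge nv\epsilon\to\infty,\qquad \sqrt{nh}\,(v+\epsilon)\to0. \tag{A.1}$$

Let $U=vq_v(T)$ and $R=f(yT)-f(x)$. Condition (G1) says precisely that $EU\to I_2(q)$ and $EU^2=O(1)$. If $L$ is a Lipschitz constant of $f$, then

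$$ER^2\le L^2E(yT-x)^2=L^2(y^2v^2+\epsilon^2).$$

Apply (2.1) with $\phi=1$, $\phi=vq_v$ and $\phi=(vq_v)^2$, and bound $ER$ and $E[UR]$ by the Cauchy–Schwarz inequality:

$$\begin{aligned}
EW_1&=f(x)+ER=f(x)+O(v+\epsilon),\\
h\,EW_1^2&=f(x)\,EU+E[UR]\to I_2(q)f(x),\\
h^2EW_1^3&=E[U^2f(yT)]\le M\,EU^2=O(1).
\end{aligned} \tag{A.2}$$

The variables $Z_{in}=\sqrt{h/n}\,W_i$ therefore satisfy

$$n\operatorname{Var}Z_{1n}=h\,EW_1^2-h(EW_1)^2\to I_2(q)f(x),\qquad nE|Z_{1n}|^3=O\big((nh)^{-1/2}\big)\to0.$$

By Lyapounov's theorem, $\sqrt{nh}\,(\overline W_n-EW_1)\to N(0,I_2(q)f(x))$. By (2.2) and the first line of (A.2), this variable differs from $\sqrt{nh}\,(f_n^+(x)-f(x))$ by $O(\sqrt{nh}\,(v+\epsilon))$ in $L_1$. That bound tends to $0$ by (A.1), which proves (3.2).

Part (a) follows because $y\to x>0$, and part (b) is the case $x=0$. □
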